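# Extended states on partially disordered regular graphs of large degree survive arbitrary potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

**Kochergin, Khaymovich, Valba and Gorsky argued that extended states on a random regular graph survive independent disorder of any strength, provided that it acts on a sufficiently small fraction $\beta$ of the nodes. We prove that at large degree the independence is unnecessary. Consider a Schrödinger operator on a unimodular random tree with degrees at most $d$. Suppose that $|V|\le v$ on a set of nodes whose induced subgraph has mean degree at least $C(v+\sqrt d)\ln^6 d$. Then absolutely continuous spectrum is present with positive probability. Its mean weight has a lower bound that depends neither on the correlations of $V$ nor on the remaining values of $V$. Both terms of the threshold are optimal up to logarithms. In particular, on the Bethe lattice of large degree no invariant potential bounded by $cd/\ln^6d$ can remove all extended states. On random $d$-regular graphs with $1-\beta\ge C\ln^6 d/\sqrt d$, and on their dense complements, we deduce a logarithmic delocalization bound for a positive fraction of the spectral weight. It holds simultaneously for all potentials supported on at most a fraction $\beta$ of the nodes.**

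## 1 Introduction

The Bethe lattice is the standard setting in which both phases of the Anderson model can be analyzed [1]. For independent potentials, absolutely continuous (ac) spectrum exists at weak disorder [2–4] and disappears at strong disorder [5]. At large degree $d$ the transition occurs at a disorder of order $d\ln d$ [6, 7]. Mobility edges have been established on the tree [8] and on the random regular graph (RRG) [9].

A different regime was found by Valba and Gorsky [10] and studied by Kochergin, Khaymovich, Valba and Gorsky [11]. There only a fraction $\beta$ of the nodes is dirty, and the potential vanishes on the remaining clean nodes. Numerics and a cavity approximation indicate that extended states persist at arbitrarily strong independent disorder when $(1-\beta)(d-1)>1$. The same behavior is found on the dense complement of the graph. Rigorous results are available for the related problem of quantum percolation. Galton–Watson trees with concentrated offspring distribution have ac spectrum [12, 13], whereas slightly supercritical percolation clusters do not [14].

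The graph in [11] stands for the Hilbert space of a many-body system, where the on-site energies are strongly correlated. It is therefore natural to ask whether the clean nodes protect extended states against *every* potential. The methods of [2–4, 6–9, 12, 13] use the independence of different branches. The extensions to correlated potentials in [15, 16] are perturbative and retain a quantitative form of it. Some assumption is necessary, since arbitrarily weak radial disorder destroys the ac spectrum [15]. The continuity results of [17, 18] concern the averaged spectral measure, which can be continuous even when all states are localized.

In this paper we show that statistical homogeneity alone is enough, even far outside the perturbative regime. Without any independence we obtain ac spectrum up to a disorder of order $d/\ln^6 d$. This differs only by logarithms from the threshold for independent potentials. The same theorem allows completely arbitrary values on the dirty nodes, as long as a clean node has on average $C\sqrt d\ln^6d$ clean neighbors.

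The mechanism is a pigeonhole version of resonant delocalization [6]. Suppose that a node is coupled with amplitude $\theta$ to $D$ others. Most of their $D$ levels have a neighboring level within a fraction of order $1/D$ of the available energy window, however the levels are correlated. Two such levels mix through the common node with amplitude $D\theta^2$. The parameter $M=D\theta$ is thus replaced by $M^2$, and this cannot continue indefinitely. Iterated counting of resonant pairs goes back to Levitov [19]. To turn it into a proof we let the energy perform a Brownian motion, a classical device in the theory of analytic functions [20].

Section 2 defines the model and states the results. Section 3 derives the criterion on trees, and Section 4 applies it to sparse and dense RRG. Section 5 concludes. The Appendix shows that the threshold is optimal up to logarithms.

## 2 Delocalization without independence

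### 2.1 The model

Let $T$ be a random tree with root $o$ and degrees at most $d$, where $d\ge3$. It carries a real potential $V$ and a set of nodes $S$ with $\mathbb P(o\in S)>0$. We assume that the marked tree is *unimodular* [21]. This means that
$$\mathbb E\sum_x\varphi(o,x)=\mathbb E\sum_x\varphi(x,o)\tag{1}$$
for every nonnegative isomorphism-invariant function $\varphi$ of the marked tree and two of its nodes.

Every automorphism-invariant law of $(V,S)$ on the $d$-regular tree has this property. So does the universal cover of any finite marked graph, rooted above a uniformly chosen node.

The Hamiltonian is $H=A+V$, where $A$ is the adjacency operator. The only assumption on the potential is
$$|V_x|\le v\quad\text{for }x\in S.$$
The clean nodes of [11] correspond to $v=0$. Put
$$w=v+\sqrt d,\qquad D=\mathbb E\big[\#\{y\in S:y\sim o\}\ \big|\ o\in S\big].$$

Let $G(\zeta)=(H-\zeta)^{-1}$. The ac part of the spectral measure at $x$ has density $\rho_x(E)=\pi^{-1}\operatorname{Im}G_{xx}(E+i0)$. We measure it by the truncated weight
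$$\mathcal A_R(x)=\int_{-R}^{R}\min(\rho_x(E),R)\,dE .$$
Throughout, $C$ and $c$ denote positive absolute constants.

### 2.2 Robustness of the extended states

**Theorem 1.** *There are absolute constants $C,c$, and a number $R$ depending only on $d$, with the following property. If $D\ge Cw\ln^6d$, then*
$$\mathbb E\big[\mathcal A_R(o)\mid o\in S\big]\ \ge\ \frac{c\,D}{w\sqrt d\,\ln^2d}.$$

**Corollary 2.** *Let $d$ be sufficiently large, and let $(V,S)$ have an ergodic automorphism-invariant law on the $d$-regular tree. Then $H$ almost surely has nonempty ac spectrum in each of the following cases.*

*(a) $\mathbb P(|V_o|\le cd/\ln^6d)\ge 2/3$.*

*(b) $S$ is Bernoulli site percolation of density $1-\beta\ge C\ln^6d/\sqrt d$, and $V=0$ on $S$.*

*Proof.* In (a), replace $S$ by $\{|V|\le cd/\ln^6d\}$, which has density $p\ge2/3$. Both ends of an edge lie in $S$ with probability at least $2p-1$, so $D\ge d/2$. In (b), $D=(1-\beta)d$ and $w=\sqrt d$. Theorem 1 and ergodicity give the claim. ∎

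On a finite graph the potential may be chosen after the graph has been drawn.

**Theorem 3.** *Fix $d$ and $\beta\in[0,1)$ with $1-\beta\ge C\ln^6d/\sqrt d$. With probability tending to one as $N\to\infty$, the uniform random $d$-regular graph on $N$ nodes has the following property. For every real potential $V$ with at least $(1-\beta)N$ zeros, and every orthonormal eigenbasis $\{\psi\}$ of $A+V$,*
$$\frac1N\sum_\psi\ \sum_{x:\,|\psi(x)|^2\le\delta_N}|\psi(x)|^2\ \ge\ \frac{c(1-\beta)^2}{\ln^2d},\qquad \delta_N=C_d\,\frac{\ln\ln N}{\ln N}.$$
*Here $C_d$ depends only on $d$. The same holds for the complementary graph, of degree $N-d-1$.*

Neither term in $w=v+\sqrt d$ can be improved by more than logarithmic factors.

**Proposition 4.** *For large $d$, there is almost surely no ac spectrum in the following models.*

*(a) The $d$-regular tree with independent potentials uniform on $[-v,v]$, where $v\ge Cd\ln d$. Here $D=d$.*

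*(b) A suitable unimodular model with $v=0$, degrees at most $d$, and any prescribed integer mean clean degree $3\le D\le c\sqrt d/\ln d$.*

Part (a) follows from the work of Aizenman and Molchanov [5]. The Appendix obtains both parts by their method.

## 3 Derivation of the delocalization criterion

### 3.1 Cavity relations for a pair of nodes

Let $\eta=\operatorname{Im}\zeta>0$. The *branches* at $x$ are the components of $T\setminus\{x\}$. For $y\sim x$, let $\Gamma_{x\to y}$ be the Green function at $y$ of the branch containing $y$. We use the standard relations
$$\frac1{G_{xx}}=V_x-\zeta-\sum_{y\sim x}\Gamma_{x\to y},\qquad G_{xy}=-G_{xx}\Gamma_{x\to y},\qquad G_{xx'}=\frac{G_{xz}G_{zx'}}{G_{zz}}.\tag{2}$$
In the last one, $z$ lies on the path from $x$ to $x'$.

For $z\ne x$, let $B(x,z)$ be the branch at $x$ containing $z$, and let $y$ be its node adjacent to $x$. Define
$$I_x=\operatorname{Im}G_{xx}=\eta\|G\delta_x\|^2,\qquad J_{xz}=|G_{xx}|^2\operatorname{Im}\Gamma_{x\to y}=\eta\|1_{B(x,z)}G\delta_x\|^2 .$$
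The sum of the currents $J_{xz}$ over the different branches at $x$ is at most $I_x$.

To a pair $\{x,z\}$ we associate
$$X=G_{xz},\qquad m=\frac{X^2}{G_{xx}G_{zz}},\qquad h=\frac{X}{G_{xx}G_{zz}-X^2},\qquad J=J_{xz}+J_{zx}.$$
Up to sign, $h$ is the effective hopping between $x$ and $z$. The Green function at $x$ with $z$ removed is $G^{(z)}_{xx}=G_{xx}(1-m)$, so
$$X/G_{zz}=h\,G^{(z)}_{xx}=h\,G_{xx}(1-m).\tag{3}$$

**Lemma 5.** *(i) $|\operatorname{Im}X|\le\sqrt{J_{xz}I_z}+\sqrt{J_{zx}I_x}$.*

*(ii) The function $h$ is the off-diagonal entry of a symmetric analytic $2\times2$ matrix $\mathbf h(\zeta)$ with $\operatorname{Im}\mathbf h\ge0$.*

*(iii) Suppose that $F\ge1$ and*
$$|X|\le F\min(|G_{xx}|,|G_{zz}|).\tag{4}$$
*If $|m|\ge\frac12$, then $|\operatorname{Im}X|\le2FJ$. If $|m|\le\frac12$, then*
$$\sqrt{\operatorname{Im}\mathbf h_{11}\operatorname{Im}\mathbf h_{22}}\le4FJ\,|h|/|X|.$$

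*Proof.* (i) We have $\operatorname{Im}X=\eta\langle G\delta_x,G\delta_z\rangle$. Split the scalar product into $B(x,z)$ and its complement, which is contained in $B(z,x)$.

(ii) For adjacent nodes $h=-1$, and we take zero diagonal entries. Otherwise, let $y,y'$ be the first and last interior nodes of the path from $x$ to $z$. Let $\mathbf h$ be the Green matrix at $y,y'$ of the subtree $B(x,z)\cap B(z,x)$. The Schur complement formula gives $\mathbf h_{12}=h$.

(iii) Outside $B(z,x)$ we have $G\delta_x=(X/G_{zz})G\delta_z$. Put $\alpha=|G_{zz}/X|$ and $\alpha'=|G_{xx}/X|$. Then
$$I_z\le J_{zx}+\alpha^2J_{xz},\qquad I_x\le J_{xz}+\alpha'^2J_{zx}.$$
If $|m|\ge\frac12$, then $\alpha\alpha'\le2$, and (4) gives $\alpha,\alpha'\le2F$. Hence $|\operatorname{Im}X|^2\le I_xI_z\le4F^2J^2$.

For the second claim, consider the seminorm $\|\xi\|_*^2=\xi^*(\operatorname{Im}\mathbf h)\xi$ and the vectors $g_x=(G_{xx},X)$ and $g_z=(X,G_{zz})$. The resolvent identity gives
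$$\|g_x\|_*^2=\eta\|1_{B(x,z)\cap B(z,x)}G\delta_x\|^2\le J_{xz},$$
and likewise $\|g_z\|_*^2\le J_{zx}$. With $\Delta=G_{xx}G_{zz}-X^2$, the two coordinate vectors are $(G_{zz}g_x-Xg_z)/\Delta$ and $(G_{xx}g_z-Xg_x)/\Delta$. Therefore
$$\sqrt{\operatorname{Im}\mathbf h_{11}\operatorname{Im}\mathbf h_{22}}\le\frac{\big(|G_{zz}|\sqrt{J_{xz}}+|X|\sqrt{J_{zx}}\big)\big(|G_{xx}|\sqrt{J_{zx}}+|X|\sqrt{J_{xz}}\big)}{|\Delta|^2}.$$
For $|m|\le\frac12$ the numerator is at most $(F+\frac34)J|G_{xx}G_{zz}|\le4FJ|\Delta|$. Finally, $1/|\Delta|=|h|/|X|$. ∎

### 3.2 Brownian motion of the energy

Set $\eta_0=100w$ and $\zeta_0=(1+i)\eta_0$. Let $\zeta_t$ be a planar Brownian motion started at $\zeta_0$, independent of the tree, and stopped on reaching $\mathbb R$. The same path is used at all nodes. We also give the nodes independent uniform labels, which serve to break ties. The filtration $\mathcal F_t$ contains the marked tree, the labels, and the path up to time $t$. We write $f(t)$ for $f(\zeta_t)$.

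A *Herglotz function* is an analytic function on the upper half-plane with $\operatorname{Im}f\ge0$. If $f\not\equiv0$, its boundary values are finite and nonzero almost everywhere. Moreover, $f(t)$ converges almost surely to the boundary value at the exit point, as one sees from the bounded martingale $1/(f(t)+i)$. We keep $f(t)$ constant afterwards.

Up to sign, $X$, $m$ and $h$ are products and quotients of nonzero Herglotz functions. They are therefore continuous and nonzero on $[0,\infty]$, and Lemma 5 holds at all times.

We use two forms of optional stopping. The imaginary part of a Herglotz function is a nonnegative supermartingale. Also, if one of the analytic functions above is bounded between two stopping times, its increment $\Delta f$ has conditional means $\mathbb E\Delta f=\mathbb E(\Delta f)^2=0$. In particular,
$$\mathbb E(\operatorname{Re}\Delta f)^2=\mathbb E(\operatorname{Im}\Delta f)^2.\tag{5}$$

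**Lemma 6.** *Let $\sigma$ be a stopping time. The following bounds hold on $\{\sigma<\infty\}$, conditionally on $\mathcal F_\sigma$. Suprema and infima are taken over $t\ge\sigma$.*

*(i) For a nonzero Herglotz function $f$,*
$$\mathbb P\big(\sup|f(t)-f(\sigma)|\ge\lambda\big)\le2\operatorname{Im}f(\sigma)/\lambda .$$
*Each of the events $\sup|f|\ge\lambda|f(\sigma)|$ and $\inf|f|\le|f(\sigma)|/\lambda$ has probability at most $2/\lambda$.*

*(ii) If a pair satisfies (4) and $|m|\le\frac12$ at time $\sigma$, then*
$$\mathbb P\big(\sup|h(t)-h(\sigma)|\ge\varepsilon|h(\sigma)|\big)\le\frac{16FJ(\sigma)}{\varepsilon|X(\sigma)|}.$$

*(iii) Suppose that $|X(\sigma)|\le15|\operatorname{Im}X(\sigma)|$ and that $X$ is bounded between $\sigma$ and a stopping time $U\ge\sigma$. Then*
$$\mathbb P(|X(U)|\ge\lambda)\le45\,\mathbb E|\operatorname{Im}X(U)|/\lambda .$$

*Proof.* (i) The harmonic function $\operatorname{Re}\frac{\omega}{\omega+i\lambda}$ takes values in $[0,1]$ for $\operatorname{Im}\omega\ge0$. It is at most $|\omega|/\lambda$, and it is at least $\frac12$ when $|\omega|\ge\lambda$. Optional stopping, applied to $f/|f(\sigma)|$ and to $-|f(\sigma)|/f$, gives the last two bounds.

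At $\omega=ib$ this harmonic function equals $b/(b+\lambda)$. For the first bound we may assume $b=\operatorname{Im}f(\sigma)<\lambda$. Apply the same argument to $f-\operatorname{Re}f(\sigma)$, with $\lambda-b$ in place of $\lambda$.

(ii) For $\kappa>0$, the functions $f_\pm=\kappa\mathbf h_{11}+\mathbf h_{22}/\kappa\pm2h$ are Herglotz, and $h=(f_+-f_-)/4$. By (i), $h$ moves by $\lambda$ with probability at most
$$2\big(\kappa\operatorname{Im}\mathbf h_{11}(\sigma)+\operatorname{Im}\mathbf h_{22}(\sigma)/\kappa\big)/\lambda .$$
Optimize over $\kappa$ and use Lemma 5(iii).

(iii) This is a form of Kolmogorov's inequality. Put $b=\mathbb E|\operatorname{Im}X(U)|\ge|\operatorname{Im}X(\sigma)|$. We may assume $\lambda>45b$, so that $|X(\sigma)|<\lambda/3$.

Stop early if $|\operatorname{Im}X|$ reaches $\lambda/3$, which has probability at most $3b/\lambda$. By (5), the stopped increment satisfies $\mathbb E(\operatorname{Re}\Delta X)^2\le\lambda b/3$. If there is no early stop and $|X(U)|\ge\lambda$, then $|\operatorname{Re}\Delta X|\ge\lambda/3$. This also has probability at most $3b/\lambda$. ∎

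### 3.3 Systems of links

All constructions below depend on the marked tree, the labels and the Brownian path, but not on the root. Consider a family of objects built from nodes of $S$, such as nodes or pairs, with nonnegative weights $\varphi$. Attach each object to one of its nodes and set
$$\Big\langle\sum\varphi\Big\rangle=\eta_0\,\mathbb E\big[\text{total weight attached to }o\ \big|\ o\in S\big].$$
By (1), the result does not depend on how the objects are attached. For $\varphi=1$ we call it the *density* of the family.

Since $|G_{zz}(\zeta_0)|\le1/\eta_0$, Lemma 6(i) gives
$$\text{density of }\{z\in S:\ \sup_t|G_{zz}(t)|\ge s\}\ \le\ \min(2/s,\eta_0).\tag{6}$$
The ac spectrum enters through the nondecreasing function
$$a(R)=\eta_0\,\mathbb E\big[I_o(\infty)\,1\{|G_{oo}(\infty)|\le R\}\ \big|\ o\in S\big].$$

A *link system* assigns a stopping time $t_0\in[0,\infty]$ to each unordered pair of distinct nodes of $S$. The pairs with $t_0<\infty$ are the *links*, and $t_0$ is the *birth time*. We require that **each branch at a node $x$ contains at most one node that is ever linked to $x$**. The *strength* of the system is $\langle\sum|\operatorname{Im}X(t_0)|\rangle$, summed over links.

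**Lemma 7.** *Every link system has the following properties.*

*(i) Its strength is at most $d$.*

*(ii) Let $L\ge1$ and $\eta_0\le e^L$, and give each link a stopping time $\sigma\ge t_0$. Then*
$$\Big\langle\sum J(\sigma)\,1\{\sigma<\infty,\ |G_{xx}(\sigma)|,|G_{zz}(\sigma)|\le e^{5L}\}\Big\rangle\le CL .$$

*(iii) For every $R$,*
$$\Big\langle\sum|\operatorname{Im}X(\infty)|\,1\{|G_{xx}(\infty)|,|G_{zz}(\infty)|\le R\}\Big\rangle\le\sqrt d\,a(R).$$

*Proof.* Each branch at $x$ carries at most one link. The time assigned to that link, or $\infty$ if there is none, is a stopping time.

(i) Use $|\operatorname{Im}X|\le(I_x+I_z)/2$. Apply optional stopping to $I_x$ once for each branch, and recall that $I_x(0)\le1/\eta_0$.

(ii) Attach $J_{xz}$ to $x$, and let $\sigma_y$ be the time of the branch through $y\sim x$. For $s\in2^{\mathbb Z}$, let $\tau_s$ be the first time at which $|G_{xx}|\ge s$. If $|G_{xx}(\sigma_y)|\in[s,2s)$, then $\sigma_y\ge\tau_s$, and the current is at most $4s^2\operatorname{Im}\Gamma_{x\to y}(\sigma_y)$.

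By the supermartingale property we may replace $\sigma_y$ by $\tau_s$ in the expectation. By (2), $\sum_y\operatorname{Im}\Gamma_{x\to y}(\tau_s)\le1/s$. By (6), the scale $s$ therefore contributes at most $4s\min(2/s,\eta_0)$. The sum over dyadic $s\le e^{5L}$ is at most $CL$.

(iii) By Lemma 5(i), the sum is bounded by the sum of $\sqrt{J_{xz}I_z}$ at time $\infty$ over the same links, taken in both orientations. Over these oriented links, $\langle\sum J_{xz}\rangle\le a(R)$ and $\langle\sum I_z\rangle\le d\,a(R)$. Apply the Cauchy–Schwarz inequality. ∎

### 3.4 Squaring the strength

We say that a link system has *type $L$* if every link satisfies, at its birth time,
$$e^{-L}\le|X|\le15|\operatorname{Im}X|,\qquad |X|\le L^3\min(|G_{xx}|,|G_{zz}|),\qquad |G_{xx}|,|G_{zz}|\le e^L.\tag{7}$$

**Proposition 8.** *There are absolute constants $L_*,C_*\ge2$ and $c_*\in(0,1)$ with the following property. Suppose that*
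$$L\ge L_*,\qquad \eta_0\le e^L,\qquad C_*L^6\le M\le e^L,$$
*and that*
$$\sqrt d\,a(e^{10L})\le c_*M/L^2.\tag{8}$$
*If there is a link system of type $L$ and strength at least $M$, then there is one of type $10L$ and strength at least $c_*M^2/L^6$.*

*Proof.* Put $F=M/(C_1L^3)$, where the absolute constant $C_1\ge1$ is chosen in Step 2. We take $C_*=2C_1$, so that $2L^3\le F\le e^L$. We then take $c_*$ small and $L_*$ large. The constants $C,c$ below do not depend on $c_*$ or $L_*$.

**Step 1. Following a link until one end resonates.** For a link $\{x,z\}$ write $Y=|\operatorname{Im}X|$. By (7), $Y(t_0)\ge e^{-2L}$. Let $t_j$ be the first time after $t_0$ at which $Y\ge2^jY(t_0)$, and put $\ell=\lceil12L\rceil$.

Let $U\in[t_0,\infty]$ be the first time $t\ge t_0$ at which one of the following holds:

- (R) $|X|\ge F\min(|G_{xx}|,|G_{zz}|)$;
- (B1) $|m|\ge\frac12$;
- (B2) for some $j$, $t\in[t_j,t_{j+1}]$ and $|h(t)-h(t_j)|\ge|h(t_j)|/\ell$.

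Condition (4) holds on $[t_0,U]$. We claim that on this interval
$$|G_{xx}|,\ |G_{zz}|,\ |X|\le e^{5L},\tag{9}$$
and that $Y$ does not reach $2^\ell Y(t_0)$.

This is immediate if $U=t_0$. Otherwise $|m(t_0)|<\frac12$, so $|h(t_0)|\ge\frac23e^{-3L}$. Up to time $\min(U,t_\ell)$ we then have
$$|h|\ge(1-1/\ell)^\ell|h(t_0)|\ge e^{-3L}/6 .$$
By (3), $|G_{xx}|\le12Fe^{3L}\le e^{5L}$. The same holds for $z$, and $|X|^2\le|G_{xx}G_{zz}|$. Since $2^\ell e^{-2L}>e^{5L}$, the claim follows.

Optional stopping now gives
$$Q:=\Big\langle\sum Y(U)\Big\rangle\ \ge\ \Big\langle\sum Y(t_0)\Big\rangle\ \ge\ M,$$
and $Q$ is finite by (9). We call $Y(U)$ the weight of the link.

**Step 2. Most of the weight stops at (R).** We bound the weight of four exceptional families.

- Links with $U=\infty$ have total weight at most $M/8$, by Lemma 7(iii), (8) and (9).
- Links stopped at (B1) satisfy $Y(U)\le2FJ(U)$ by Lemma 5(iii). Their total weight is at most $CFL$ by Lemma 7(ii).
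- A link stopped at (B2) with index $j$ has $t_j<U$ and $Y(U)\le2|X(t_j)|$. By Lemma 6(ii), its expected contribution given $\mathcal F_{t_j}$ is at most $32\ell FJ(t_j)$. Apply Lemma 7(ii) and sum over $j<\ell$. The total weight is at most $CFL^3$.
- Links with $Y(U)\le e^{-3L}$ have total weight at most $e^{-L}Q$, because $Y(t_0)\ge e^{-2L}$.

Since $FL^3=M/C_1$, we can fix $C_1$ so that the remaining links have weight at least $Q/2$.

For a remaining link, call the end $z$ with the smaller value of $|G_{zz}(U)|$ its *hub*. By continuity and $|m|<\frac12$, at time $U$ we have
$$|X|=F|G_{zz}|,\qquad |G_{xx}|\ge2F^2|G_{zz}|,\qquad e^{-4L}\le|G_{zz}|\le e^{5L}.\tag{10}$$

**Step 3. Selecting one scale.** The range in (10) meets at most $15L$ dyadic intervals. Hence there is a deterministic $s\ge e^{-4L}/2$ such that the remaining links with $|G_{zz}(U)|\in[s,2s)$ have weight at least $Q/(30L)$.

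These links satisfy $|X(U)|\ge Fs$, so their density is at most $45Q/(Fs)$ by Lemma 6(iii). Call such a link *selected* if
$$Y(U)\ge\frac{Fs}{2700L}.\tag{11}$$
The links of this scale that violate (11) have weight at most $Q/(60L)$. Each selected link has weight at most $2Fs$. The density $n$ of selected links therefore satisfies
$$n\ \ge\ \frac{M}{120LFs}=\frac{C_1L^2}{120\,s}.\tag{12}$$
By (6), their hubs have density at most $2/s$. Thus selected links must share hubs. This is the pigeonhole step.

**Step 4. Forming triples.** At each hub, order its selected links by their times $U$, breaking ties by the labels. Group them into consecutive triples. At most two links are left over at each hub, so the triples have density at least $(n-4/s)/3$.

A selected link $\{x,z\}$ with hub $z$ becomes *spoiled* at the first time after $U$ at which one of the following happens:

- $h$ has moved by $|h(U)|/2$;
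- one of $|G_{xx}|$ and $|G^{(z)}_{xx}|$ has changed by a factor $1000$, upwards or downwards.

By Lemma 6(i,ii), the conditional probability that the link is ever spoiled is at most $0.008+32J(U)/s$. By Lemma 7(ii) and (12), the density of such links is at most $0.008n+CL/s\le n/50$.

Consider a triple with hub $z$, far ends $x_1,x_2,x_3$ and times $U_1\le U_2\le U_3$. Call it *good* if none of its links is spoiled by time $U_3$. This event belongs to $\mathcal F_{U_3}$. The density $n_3$ of good triples satisfies
$$n_3\ \ge\ \frac n4\ \ge\ \frac{M}{480LFs}.\tag{13}$$

The nodes $x_i$ lie in different branches at $z$. By (2), for $i\ne j$,
$$X_{ij}:=G_{x_ix_j}=\frac{G_{x_iz}}{G_{zz}}\cdot\frac{G_{x_jz}}{G_{zz}}\cdot G_{zz}.$$
Put $q=F^2s$. By (3), (9) and (10), a good triple satisfies at time $U_3$
$$cq\le|X_{ij}|\le Cq,\qquad cq\le|G_{x_ix_i}|\le Ce^{5L}.\tag{14}$$

We will use the following observation twice. *If at most one pair $\{x_i,x_j\}$ is chosen from each good triple, at a stopping time not earlier than $U_3$, the chosen pairs form a link system.* Indeed, $x_j$ lies in the same branch at $x_i$ as $z$ does. That branch carries only the old link $\{x_i,z\}$, and this link belongs to at most one triple.

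**Step 5. One of the three new amplitudes must move.** For a good triple, let $\sigma$ be the first time after $U_3$ at which one of the following holds:

- (M) some $X_{ij}$ has moved by $|X_{ij}(U_3)|/2$;
- (E) one of the four moduli $|G_{zz}|$, $|G_{x_ix_i}|$ has changed by a factor $L^{5/2}$, upwards or downwards.

All probabilities and expectations in Steps 5 and 6 are conditional on $\mathcal F_{U_3}$. Let $p$ be the probability that $\sigma<\infty$ and (M) holds at $\sigma$. By Lemma 6(i), (E) has probability at most $16L^{-5/2}$. Up to time $\sigma$, the four moduli stay below $e^{10L}$.

The reason for using triples is the identity
$$\frac{G_{x_3z}^2}{G_{zz}}=\frac{X_{13}X_{23}}{X_{12}}.$$
Up to time $\sigma$, the modulus of the right side grows by a factor of at most $9/2$. At time $U_3$ it equals $F^2|G_{zz}(U_3)|$. Hence on $[U_3,\sigma]$,
$$|G_{x_3z}|\le5Fs\sqrt Z,\qquad Z=\sup_{t\ge U_3}\frac{|G_{zz}(t)|}{|G_{zz}(U_3)|}.$$

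Since $\mathbb P(Z\ge\lambda)\le2/\lambda$, we have $\mathbb E[\sqrt Z;\mathcal E]\le3\sqrt{\mathbb P(\mathcal E)}$ for every event $\mathcal E$. Optional stopping and (11) give
$$\frac{Fs}{2700L}\ \le\ 15Fs\sqrt{p+16L^{-5/2}}+\mathbb E\big[|\operatorname{Im}G_{x_3z}(\infty)|;\ \sigma=\infty\big].$$

Sum this over the good triples. By (13), the left side gives at least $cM/L^2$. By Lemma 7(iii) and (8), the last term gives at most $c_*M/L^2$. For small $c_*$ it can be absorbed into the left side, and we obtain
$$\Big\langle\sum\sqrt{p+16L^{-5/2}}\Big\rangle\ge cn_3/L .$$
For large $L$, the Cauchy–Schwarz inequality yields
$$\Big\langle\sum p\Big\rangle\ \ge\ cn_3/L^2.\tag{15}$$

**Step 6. Motion produces new links.** Put $\xi_{ij}=X_{ij}(\sigma)/|X_{ij}(U_3)|$, so that $\frac12\le|\xi_{ij}|\le\frac32$. Call the triple *successful* if $\sigma<\infty$, (M) holds at $\sigma$, and $|\operatorname{Im}\xi_{ij}|\ge\frac1{10}$ for some pair.

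By (5), half of the mean square increment of $X_{ij}$ lies in its imaginary part. Therefore
$$\frac p8\le\sum_{i<j}\mathbb E(\operatorname{Im}\xi_{ij})^2 .$$
Splitting the right side according to what happens at $\sigma$, we get
$$\frac p8\le\frac{3p}{100}+7\,\mathbb P(\text{success})+CL^{-5/2}+\frac Cq\sum_{i<j}\mathbb E\big[|\operatorname{Im}X_{ij}(\infty)|;\ \sigma=\infty\big].$$

Sum over the good triples. By the observation in Step 4, Lemma 7(iii) applies separately to each of the three index pairs. By (8) and (13), the last term contributes at most
$$\frac{CM}{L^2q}\le\frac{Cn_3}{LF}\le\frac{Cn_3}{L^4}.$$
In view of (15), the successful triples have density at least $cn_3/L^2$ for large $L$.

From each successful triple choose the first pair with $|\operatorname{Im}\xi_{ij}|\ge\frac1{10}$, and give it the birth time $\sigma$. By Step 4 these pairs form a link system. By (14) and the definition of $\sigma$, at birth they satisfy
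$$cq\le|X_{ij}|\le15|\operatorname{Im}X_{ij}|,\qquad |X_{ij}|\le CL^{5/2}\min(|G_{x_ix_i}|,|G_{x_jx_j}|),$$
and both diagonal entries are at most $e^{10L}$ in modulus. Since $q\ge e^{-4L}/2$, the system has type $10L$. By (13), its strength is at least
$$\frac{cq\,n_3}{L^2}\ \ge\ \frac{cFM}{L^3}\ \ge\ \frac{c_*M^2}{L^6}.\qquad∎$$

### 3.5 Proof of Theorem 1

The hypothesis implies $w\le D\le d$. We start with the system whose links are the edges inside $S$, all born at time $0$.

For $x,y\in S$, the cavity equation shows that $1/G_{xx}(\zeta_0)$ and $1/\Gamma_{x\to y}(\zeta_0)$ differ from $-\zeta_0$ by at most $v+d/\eta_0\le w$. Since $\zeta_0^2=2i\eta_0^2$,
$$G_{xy}(\zeta_0)=\frac{i(1+\varepsilon_{xy})}{2\eta_0^2},\qquad|\varepsilon_{xy}|\le\frac1{50}.$$
The edges have density $\eta_0D/2$. Thus the strength is at least $M_0=D/(500w)$. The system has type $L_0=C_2\ln d$, where the absolute constant $C_2$ is so large that also $L_0\ge L_*$ and $e^{L_0}\ge100d$.

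Define
$$L_k=10^kL_0,\qquad M_{k+1}=\frac{c_*M_k^2}{L_k^6},\qquad u_k=\frac{c_*M_k}{10^6L_k^6}.$$
Then $u_{k+1}=u_k^2$. If the constant $C$ in the theorem is large, then $u_0\ge C_*\ge2$. It follows that $C_*L_k^6\le M_k\le e^{L_k}$ for all $k$, and that $M_k/L_k^2$ increases.

Put $K=\lceil\log_2\log_2d\rceil+1$ and $R=e^{L_K}$. Suppose that $\sqrt d\,a(R)\le c_*M_0/L_0^2$. Then Proposition 8 can be applied $K$ times. It produces a link system of strength at least $M_K\ge u_K\ge d^2$, contradicting Lemma 7(i). Hence
$$a(R)>\frac{c_*M_0}{\sqrt d\,L_0^2}.\tag{16}$$

The exit point of the Brownian motion has density $\eta_0/(\pi|E-\zeta_0|^2)$. Therefore
$$a(R)\le\mathbb E\Big[\int\frac{\eta_0^2}{|E-\zeta_0|^2}\min(\rho_o(E),R)\,dE\ \Big|\ o\in S\Big]\le\mathbb E[\mathcal A_R(o)\mid o\in S]+\frac{4\eta_0^2}{R^2}.$$
The right side of (16) is at least $1/\sqrt d$, while $4\eta_0^2/R^2\le4e^{-18L_0}\le1/(2\sqrt d)$. This proves the theorem. ∎

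## 4 Sparse and dense random regular graphs

We now prove Theorem 3. The passage from a tree to a finite graph at a resolution of order $\ln\ln N/\ln N$ follows the approach of [12].

**Properties of the graph.** Two properties hold with probability tending to one, and neither involves the potential.

- By Friedman's theorem [22], all eigenvalues of $A$ on the orthogonal complement of the constants have modulus at most $2\sqrt{d-1}+o(1)\le2\sqrt d$.
- For $r=\lfloor\frac15\log_dN\rfloor$, the ball of radius $r$ is a tree around all but $o(N)$ nodes. Indeed, the expected number of exceptions is $O_d(d^{2r})$.

Fix such a graph and any admissible $V$, and let $S$ be the zero set of $V$. All error terms below are uniform in $V$.

**The universal cover.** The first property gives
$$D=\frac{\langle1_S,A1_S\rangle}{|S|}\ge(1-\beta)d-2\sqrt d\ge\frac{(1-\beta)d}2 .$$
Theorem 1 therefore applies to the universal cover with $v=0$. Denoting a lift of $x$ by $\tilde x$, we obtain
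$$\frac1N\sum_x\mathcal A_R(\tilde x)\ \ge\ \kappa:=\frac{c(1-\beta)^2}{\ln^2d}.$$

Write $\rho_x^\eta(E)=\pi^{-1}\operatorname{Im}G_{xx}(E+i\eta)$, and let $P_\eta$ be the Cauchy density of width $\eta$. On the cover, $\rho^\eta_{\tilde x}$ dominates the convolution of $P_\eta$ with $1_{[-R,R]}\min(\rho_{\tilde x},R)$. This convolution is at most $R$. Hence
$$\int_{-2R}^{2R}\min(\rho^\eta_{\tilde x},R)\,dE\ge(1-\eta)\,\mathcal A_R(\tilde x).$$

**Comparison with the graph.** Suppose that the ball of radius $r$ around $x$ is a tree, and let $G^B$ be its Green function. We use the Combes–Thomas argument [23]. For $\eta\le1$, conjugation by $\exp(\eta\operatorname{dist}(x,\cdot)/(4d))$ changes the Hamiltonian by at most $\eta/2$ in norm, whatever $V$ is. So the restriction of $G^B\delta_x$ to the sphere of radius $r$ has norm at most $2\eta^{-1}e^{-\eta r/(4d)}$.

By the resolvent identity, the diagonal Green functions of the graph and of the cover then differ by at most $4d\eta^{-2}e^{-\eta r/(4d)}$. For $\eta=12d\ln r/r$ this tends to zero. On the finite graph we obtain
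$$\frac1N\sum_x\int_{-2R}^{2R}\min(\rho_x^\eta,R)\,dE\ \ge\ \kappa-o(1).\tag{17}$$

**Eigenvectors.** We have $\rho^\eta_x(E)=\sum_\psi|\psi(x)|^2P_\eta(E-E_\psi)$. A term with $b=|\psi(x)|^2>\delta$ satisfies
$$\int\min(bP_\eta,R)\,dE\le4\sqrt{b\eta R/\pi}\le3b\sqrt{\eta R/\delta}.$$
Take $\delta=100\eta R/\kappa^2$, which is at most $C_d\ln\ln N/\ln N$. Since $\min(\cdot,R)$ is subadditive, all such terms together contribute at most $0.3\kappa$ to (17). For large $N$, the terms with $|\psi(x)|^2\le\delta$ thus carry a mean weight of at least $\kappa/2$. This proves the sparse case.

**The dense case.** We use the rank-one relation pointed out in [11]. The Hamiltonian $H'$ on the complementary graph satisfies
$$-H'-1=(A-V)-|\mathbf 1\rangle\langle\mathbf 1|,$$
where $\mathbf 1$ is the vector of ones. The resolvents of $-H'-1$ and $A-V$ differ by a rank-one matrix of norm at most $2/\eta$. The differences of their diagonal entries therefore have absolute values summing to at most $2/\eta=o(N)$.

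So (17) for the potential $-V$ implies (17) for $-H'-1$. This operator has the same eigenvectors as $H'$, and the preceding paragraph applies to it. ∎

## 5 Conclusion

At large degree, the extended states of a partially disordered graph do not rely on the randomness of the disorder. A homogeneous set of nodes with bounded potential and enough internal edges forces ac spectrum, whatever is done on the other nodes. On the Bethe lattice, correlations can lower the disorder needed to remove all ac spectrum by at most a power of $\ln d$.

The constants are not optimized, and the theorems have content only for very large $d$. We have not shown that the spectrum is purely ac, located a mobility edge, or obtained a positive fractal dimension. Proposition 4(b) shows that the scale $\sqrt d$ is necessary among general unimodular trees. It remains open whether the RRG itself needs a clean fraction of order $d^{-1/2}$ to withstand every potential, or only one near the percolation scale $1/d$ of [11].

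## Appendix: Optimality of the threshold

We prove Proposition 4 by the fractional moment method [5].

In case (a), let $S$ be the whole tree and put $\Phi_x=V_x$. These variables have density at most $b=1/(2v)$.

In case (b), let $S$ be the $D$-regular tree with zero potential. Attach $d-D$ dirty leaves to each $x\in S$, and give all of them the same potential $u_x$. The $u_x$ are independent and uniform on $[-\sqrt d,\sqrt d]$. The model is unimodular if the root is chosen uniformly among a clean node and its leaves. Its spectrum lies in $|E|\le3\sqrt d$.

Eliminating the leaves at such an energy produces the independent effective potentials
$$\Phi_x=-\frac{d-D}{u_x-E}.$$
The map $u_x\mapsto\Phi_x$ is injective, with derivative at least $1/32$. So $\Phi_x$ has density at most $b=16/\sqrt d$.

In both cases, for $0<\theta<1$ and any complex number $\omega$,
$$\mathbb E|\Phi_x-\omega|^{-\theta}\le\frac{(2b)^\theta}{1-\theta}.$$
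Fix an energy at which the boundary values exist almost surely, which is the case for almost every $E$. Orient $S$ away from a node $o\in S$. Let $\Gamma_x$ be the forward Green function at $x$, with $\Gamma_o=G_{oo}$. Then
$$\Gamma_x=\Big(\Phi_x-E-\sum_y\Gamma_y\Big)^{-1},\qquad \operatorname{Im}\Gamma_x=|\Gamma_x|^2\sum_y\operatorname{Im}\Gamma_y,$$
where $y$ runs over the children of $x$ in $S$.

Iterate the second identity $k$ times, raise it to the power $\theta/2$, and use subadditivity. Along each path, integrate over the variables $\Phi_x$ successively, starting at $o$. This gives
$$\mathbb E(\operatorname{Im}G_{oo})^{\theta/2}\le2(2b)^{\theta/2}\Big(\frac{D(2b)^\theta}{1-\theta}\Big)^k .$$

Choose $1-\theta=1/\ln v$ in case (a) and $1-\theta=1/\ln d$ in case (b). The bracket is then at most $e\,d\ln v/v$ and $CD\ln d/\sqrt d$, respectively. Under the hypotheses of the proposition it is less than one. Letting $k\to\infty$ shows that $G_{xx}(E+i0)$ is almost surely real at every node of $S$.

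At a leaf attached to $x$, the Green function equals $(u_x-E)^{-1}+(u_x-E)^{-2}G_{xx}$, which is also real. By Fubini's theorem, the ac spectrum is almost surely empty. ∎
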